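# Root-$n$ Robustness of the Multivariate Sample Median: An Inverse Moment Criterion and a Sharp Inequality for $L_p$-Bounded Densities

Claude

*Autonomous unpublished manuscript*

Gordienko, Novikov, and Ruiz de Chávez showed, by an example on the line, that the sample median need not be $\sqrt n$-robust in the Kantorovich metric $l$, even when the densities are uniformly bounded. We prove that no such example exists for the $L_1$-median in $\mathbb R^k$, $k\ge2$. On a class of distributions with uniformly bounded densities and first moments, a perturbation of size $\varepsilon$ in $l$ changes the law of the $\sqrt n$-normalized error by at most $C\varepsilon^{(k-1)/(k+1)}$, for all sample sizes at once. For densities bounded in $L_p$, $p>k/(k-1)$, the exponent is $(d-1)/(d+1)$, where $d=k(1-1/p)$. Neither the exponents nor the range of $p$ can be improved. We also characterize the admissible perturbations. Suppose that the distribution of $X$ gives no mass to hyperplanes and that $E|X|$ and $E|X-M|^{-1}$ are finite, where $M$ is the median. Then $\sqrt n$-robustness along an $l$-convergent sequence of perturbations is equivalent to convergence of this inverse moment.

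## 1. Introduction

In Hampel's definition [1], estimators $Q_n$ are qualitatively robust if a small change in the distribution of the data has a small effect on the distribution of $Q_n$, uniformly in $n$. For consistent estimators this says little about the errors in large samples, since both distributions shrink to points. Gordienko, Novikov, and Ruiz de Chávez [2], continuing [3], therefore asked that

$$\sup_{n\ge1}\sqrt n\;l\big(Q_n(X_1,\dots,X_n),\,Q_n(\tilde X_1,\dots,\tilde X_n)+\gamma\big)\tag{1}$$

be small. Here $l$ is the Kantorovich metric, the samples come from distributions $\mathcal L$ and $\tilde{\mathcal L}$, and $\gamma$ is a fixed shift.

They found that the usual roles of the mean and the median can be reversed. Let $\mu$ be their combination of $l$ and Zolotarev's metric $\zeta_2$. Under smoothness and moment conditions, (1) is at most a constant times $\mu(\mathcal L,\tilde{\mathcal L})$ for the sample mean in $\mathbb R^k$. For the sample median, (1) stays away from zero along a $\mu$-convergent family of smooth, symmetric, uniformly bounded densities [2, Example 8]. They asked which metric on the data would make the median robust, and conjectured (for $k=1$, as an example) that

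$$\max\{l(\mathcal L,\tilde{\mathcal L}),\ \|f-\tilde f\|_\infty\}\tag{2}$$

would do, where $f$ and $\tilde f$ are the densities.

The result of [2] for the mean is multivariate, but the counterexample for the median lives on the line. This paper asks whether the reversal survives in higher dimensions.

Much is known about the $L_1$-median at a fixed distribution. Uniqueness is treated in [4], continuity of the population median with respect to $l$ in [5], and asymptotic normality in [6–8]. Minsker and Strawn [9] prove deviation inequalities involving inverse moments, and a quadratic growth bound for the sample objective function. Robustness of bootstrap approximations was studied in [10], and quantitative robustness of unnormalized plug-in estimators of risk measures in [11]. We know of no earlier upper bound for (1) for the multivariate median that tends to zero with the perturbation. Such a bound must also cover small samples, in which the median is not a continuous function of the data (see [12]).

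For $k\ge2$ we obtain the following.

(i) If the first moments and the $L_p$-norms of the densities are bounded, with $p>k/(k-1)$, then (1) is at most a constant times an explicit power of $l(\mathcal L,\tilde{\mathcal L})$. This power is the best possible (Theorem 3). On these classes the median is robust with respect to $l$ alone, while the mean is not.

(ii) Let $\mathcal L$ give no mass to hyperplanes, and let $E|X|$ and $E|X-M|^{-1}$ be finite. Along an $l$-convergent sequence of perturbations, (1) tends to zero exactly when the inverse moment converges (Theorem 8). This answers the question of [2] about the choice of metric at such distributions, for $k\ge2$.

In particular, the metric (2) works at every bounded density with a finite first moment when $k\ge2$. We do not treat that conjecture for $k=1$.

The proof of (i) uses one estimate for small samples and another for large ones. The first is a geometric inequality for the displacement of the median when one observation moves. The second compares the two sampling densities directly, without passing through their normal limits. It starts from the known representation of the density of an $M$-estimator and the saddlepoint method [13–15], which we adapt to a singular score.

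As in [2], the results concern the Kantorovich metric and do not cover arbitrary gross errors. We do not compute the constants.

## 2. Basic Definitions

Throughout, $k\ge2$, $|\cdot|$ is the Euclidean norm in $\mathbb R^k$, and all distributions have finite first moments. The Kantorovich metric is

$$l(X,\tilde X)\equiv l(\mathcal L,\tilde{\mathcal L}):=\sup_\phi|E\phi(X)-E\phi(\tilde X)|=\min E|X-\tilde X|.\tag{3}$$

The supremum is over 1-Lipschitz functions, which may be taken bounded, and the minimum is over couplings. Convergence in $l$ is equivalent to weak convergence together with uniform integrability of the norms. (The norm $\sum|x_i|$ used in [2] changes $l$ by a factor of at most $\sqrt k$.)

The *median* $M$ minimizes $E|X-x|$, and the *sample median* $M_n$ minimizes $\sum_{i\le n}|X_i-x|$. The minimizer is unique unless the distribution, or the sample, lies on a line [4]. In that case we take the midpoint of the set of minimizers. Thus $M_n$ is the sample mean for $n\le2$. It always lies in the convex hull of the sample, and $|M|\le2E|X|$. A tilde marks the objects belonging to $\tilde{\mathcal L}$.

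*Definition 1* (see [2]). Let $\tilde\mu$ be a metric on distributions. A sequence of estimators is $(l-\tilde\mu-\sqrt n)$-*robust* at $\mathcal L$ if, for a suitable $\gamma=\gamma(\mathcal L,\tilde{\mathcal L})$, the quantity (1) tends to zero as $\tilde\mu(\mathcal L,\tilde{\mathcal L})\to0$. Robustness *on a class* means that $\mathcal L$ and $\tilde{\mathcal L}$ are restricted to that class.

For the median we take $\gamma=M-\tilde M$, so that (1) becomes

$$\Delta(\mathcal L,\tilde{\mathcal L}):=\sup_{n\ge1}\ l\big(\sqrt n(M_n-M),\ \sqrt n(\tilde M_n-\tilde M)\big).\tag{4}$$

In the situations considered below, every other $\gamma$ makes (1) infinite, by Lemma A.2(c).

For $y\ne0$ put $u(y):=y/|y|$ and $h(y):=(I-u(y)u(y)^T)/|y|$. These are the gradient and the Hessian of the norm. Define

$$J:=E|X-M|^{-1}\in(0,\infty],\qquad H:=Eh(X-M),\qquad V:=Eu(X-M)u(X-M)^T.\tag{5}$$

If $J<\infty$, then $\operatorname{tr}H=(k-1)J$. If, moreover, $\mathcal L$ gives no mass to lines, then $\sqrt n(M_n-M)$ converges weakly to $N(0,\Sigma)$, where $\Sigma:=H^{-1}VH^{-1}$. (See [6–8], or Step 1 in the proof of Theorem 8.) For two such distributions and any unit vector $e$, it follows that

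$$\Delta(\mathcal L,\tilde{\mathcal L})\ge l\big(N(0,\Sigma),N(0,\tilde\Sigma)\big)\ge\sqrt{2/\pi}\,\Big|\sqrt{e^T\Sigma e}-\sqrt{e^T\tilde\Sigma e}\Big|.\tag{6}$$

## 3. Robustness of Sample Medians and Main Results

### 3.1. The Robustness Inequality

**Assumption 2.** The numbers $p$ and $B$ satisfy $k/(k-1)<p\le\infty$ and $B<\infty$. The distributions belong to the class $\mathcal F_p(B)$ of those having a density $f$ with $\|f\|_p\le B$ and $E|X|\le B$.

We write

$$d:=k\Big(1-\frac1p\Big)\in(1,k],\qquad \alpha:=\frac{d-1}{d+1}.\tag{7}$$

**Theorem 3.** *(i) Under Assumption 2 there is a constant $C=C(k,p,B)$ such that*

$$\Delta(\mathcal L,\tilde{\mathcal L})\le C\,l(\mathcal L,\tilde{\mathcal L})^{\alpha}\qquad\text{for all }\mathcal L,\tilde{\mathcal L}\in\mathcal F_p(B).\tag{8}$$

*(ii) For each such $p$ there are $B$, $c>0$, and pairs in $\mathcal F_p(B)$ with $0<l(\mathcal L,\tilde{\mathcal L})\to0$ and $\Delta(\mathcal L,\tilde{\mathcal L})\ge c\,l(\mathcal L,\tilde{\mathcal L})^\alpha$. For $p=\infty$, $\mathcal L$ can be any fixed distribution whose density is bounded, and bounded away from zero near its median. The constants $B$ and $c$ then depend on $\mathcal L$.*

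Part (i) is proved in the Appendix, and part (ii) in Example 5.

*Remark 4.* (i) For bounded densities, $\alpha=(k-1)/(k+1)$. This is $1/3$ in the plane and $1/2$ in $\mathbb R^3$. Its formal value for $k=1$ is zero, in agreement with [2, Example 8].

(ii) The metric $\mu$ of [2] dominates $l$. Hence the median is also $(l-\mu-\sqrt n)$-robust on $\mathcal F_p(B)$. The theorem needs no smoothness, symmetry, or second moment, and (8) needs no lower bound on the density.

(iii) By (8), the mean absolute errors $E|M_n-M|$ and $E|\tilde M_n-\tilde M|$ differ by at most $Cn^{-1/2}l(\mathcal L,\tilde{\mathcal L})^\alpha$, for every $n\ge1$.

*Example 5.* Let $g$ be a bounded radial function, supported in the unit ball, with $\int g=0$ and $\kappa:=\int g(y)|y|^{-1}dy>0$. For small $r>0$ put $g_r(y):=r^{d-k}g(y/r)$, so that $\|g_r\|_p=\|g\|_p$.

If $p=\infty$, take $f$ as in Theorem 3(ii), translated so that $M=0$. Multiply $g$ by a positive constant so that $\|g\|_\infty\le f$ near $0$. If $p<\infty$, take $f:=(1-\|g_r\|_1)\varphi+|g_r|$, where $\varphi$ is the standard normal density.

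In both cases $f$ and $\tilde f:=f+g_r$ are densities in a class $\mathcal F_p(B)$ that does not depend on $r$. Since $g$ is radial,

$$\tilde M=M=0,\qquad\tilde V=V,\qquad\tilde H=H+\frac{k-1}{k}\,\kappa\,r^{d-1}I.\tag{9}$$

Also $0<l(\mathcal L,\tilde{\mathcal L})\le r^{d+1}\int|y||g(y)|dy$. The eigenvalues of $H$ and $V$ stay away from $0$ and $\infty$ as $r\to0$.

Let $e$ be a unit eigenvector of $H$ with eigenvalue $\theta$. Then $\sqrt{e^T\Sigma e}=\sqrt{e^TVe}/\theta$. The same formula holds for $\tilde\Sigma$, with $\theta$ increased by $(k-1)\kappa r^{d-1}/k$. So (6) gives $\Delta\ge cr^{d-1}\ge c'\,l(\mathcal L,\tilde{\mathcal L})^\alpha$.

*Example 6.* The sample mean has no such robustness. Let $f$ be bounded, with a finite second moment. Let $\tilde f$ be the mixture of $f$ with the uniform density on the unit ball centered at $(T,0,\dots,0)$, the latter having weight $T^{-2}$. As $T\to\infty$, the distance (2) tends to zero, so $\Delta\to0$ by (8). But the variance of the first coordinate increases by $1+o(1)$. By the central limit theorem, (1) stays away from zero for the sample mean, whatever $\gamma$ is.

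### 3.2. The Choice of the Metric

The next result does not require densities.

**Assumption 7.** The distribution $\mathcal L$ gives no mass to hyperplanes, and $J<\infty$.

**Theorem 8.** *Let $\mathcal L$ satisfy Assumption 7. Let $\mathcal L_j$ be arbitrary distributions with $l(\mathcal L,\mathcal L_j)\to0$, and let $J_j$ be their inverse moments (5), each taken about its own median. Then*

$$\Delta(\mathcal L,\mathcal L_j)\to0\quad\Longleftrightarrow\quad J_j\to J.\tag{10}$$

Thus, at such a distribution, the median is robust with respect to

$$\mu_*(\mathcal L,\tilde{\mathcal L}):=\max\{l(\mathcal L,\tilde{\mathcal L}),\,|J-\tilde J|\}.\tag{11}$$

Moreover, if it is robust with respect to a metric $\tilde\mu\ge l$, then convergence to $\mathcal L$ in $\tilde\mu$ implies convergence in $\mu_*$. Where the mean needs control of the moments of order $2$, the median needs control of one moment of order $-1$.

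**Corollary 9.** *Let $1\le p\le\infty$, and let $\mathcal L$ have a density $f\in L_p$ and $J<\infty$. Put $\tilde\mu_p:=\max\{l,\|f-\tilde f\|_p\}$. The sample median is $(l-\tilde\mu_p-\sqrt n)$-robust at $\mathcal L$ if and only if $p>k/(k-1)$.*

*Proof.* If $p>k/(k-1)$, the unit $\tilde\mu_p$-ball about $\mathcal L$ lies in some $\mathcal F_p(B)$, and (8) applies.

Let $p\le k/(k-1)$. Put $g_j(y):=c_j|y|^{1-k}1\{1/j<|y|<1\}$, with $c_j$ chosen so that $\int g_j(y)|y|^{-1}dy=1$. Then $\|g_j\|_{k/(k-1)}=O((\log j)^{-1/k})$, and so $\|g_j\|_p\to0$. The densities $(1-\|g_j\|_1)f+g_j(\cdot-M)$ have median $M$ and converge to $f$ in $\tilde\mu_p$. But $J_j\to J+1$, so robustness fails by Theorem 8. $\square$

For $p=\infty$ this is the metric (2). The proof also shows that the range of $p$ in Theorem 3 cannot be enlarged.

## Appendix

## A. The Proofs

The letters $C,c$ denote positive constants that may change from line to line. Under Assumption 2 they depend only on $k,p,B$. We write $|a\wedge b|$ for the area of the parallelogram spanned by $a$ and $b$.

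We first record two elementary facts. Call $v$ a *sign* of $a$ if either $a\ne0$ and $v=u(a)$, or $a=0$ and $|v|\le1$. The signs are the subgradients of the norm. So $m$ minimizes $\sum|x_i-m|$ exactly when the vectors $x_i-m$ have signs with sum zero. Let $v,v'$ be signs of $a,b$, and put $\xi:=v-v'$ and $R:=|a|+|b|$. Since $a=|a|v$ and $b=|b|v'$,

$$\langle\xi,a-b\rangle=R(1-\langle v,v'\rangle)\ge\tfrac12R|\xi|^2,\qquad|a\wedge b|\le|a||b||\xi|.\tag{A.1}$$

The *width* $w$ of a triple $x_1,x_2,x_3$ is the least height of the triangle, and is zero for collinear points. Let $\eta_i$ be the distance from $x_i$ to an arbitrary line. Decomposing the sides along and across this line gives

$$w\cdot\operatorname{diam}\{x_1,x_2,x_3\}=|(x_2-x_1)\wedge(x_3-x_1)|\le|x_2-x_1|(\eta_1+\eta_3)+|x_3-x_1|(\eta_1+\eta_2).\tag{A.2}$$

In particular, $\max\eta_i\ge w/4$.

**Lemma A.1.** *Let $\mathcal L\in\mathcal F_p(B)$. For all points $x$, lines $\Lambda$, and numbers $s>0$ and $T\ge1$, with $\eta:=\operatorname{dist}(X,\Lambda)$,*

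$$P(|X-x|\le s)\le Cs^d,\qquad E\frac{1\{|X-x|\le s\}}{|X-x|}\le Cs^{d-1},\qquad E|X-x|^{-1}\le C,\tag{A.3}$$

$$P(\eta\le s)\le Cs^{(d-1)/2},\qquad E\eta^{-\alpha}\le C,\qquad E\big[|X|\,\eta^{-\alpha}1\{|X|\le T\}\big]\le CT^{1-\alpha}.\tag{A.4}$$

*Proof.* The first bound in (A.3) is Hölder's inequality. The other two follow from it, because $d>1$.

For $s\le1$, the set $\{\eta\le s,\ |X|\le T\}$ is covered by $CT/s$ balls of radius $2s$. Its probability is therefore at most $CTs^{d-1}$, a bound that is trivial for $s>1$. Adding $P(|X|>T)\le B/T$ and taking $T=s^{-(d-1)/2}$ gives the first bound in (A.4). The second follows because $\alpha<(d-1)/2$. The last expectation is at most

$$\int_0^\infty\alpha s^{-\alpha-1}\min\{B,CT^2s^{d-1}\}\,ds\le CT^{2\alpha/(d-1)}=CT^{1-\alpha}.\qquad\square$$

Fix $R_0,w_0>0$. Call a triple *good* if its points have norms less than $R_0$ and its width exceeds $w_0$. We say that independent vectors $X_1,X_2,\dots$ satisfy *Condition G* if $E|X_i|\le B$ and each triple $(X_{3j-2},X_{3j-1},X_{3j})$ is good with probability at least $0.9$.

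By (A.4) and Markov's inequality, Condition G holds whenever all the distributions belong to $\mathcal F_p(B)$, with $R_0,w_0$ depending only on $k,p,B$.

Let $G_n$ be the event that at least $n/4$ of these triples lie among $X_1,\dots,X_{n-1}$ and are good. This event does not involve $X_n$.

**Lemma A.2.** *Under Condition G the following hold, with constants depending only on $k,B,R_0,w_0$.*

*(a) Given any four of the $X_i$, the conditional probability of $G_n^c$ is at most $Ce^{-cn}$.*

*(b) On $G_n$, whatever the value of $X_n$, we have $|M_{n-1}|,|M_n|\le3R_0$ and $|M_n-M_{n-1}|\le C/n$. Moreover, let $|y|,|y'|\le3R_0+2B$, let $\xi_i$ be a difference of signs of $X_i-y$ and $X_i-y'$, and let $R_i:=|X_i-y|+|X_i-y'|$. Then on $G_n$*

$$\sum_{i<n}R_i|\xi_i|^2\ge cn|y-y'|^2.\tag{A.5}$$

*(c) Suppose that the $X_i$ are identically distributed. There is a choice of signs $v(X)$ of $X-M$ with $Ev(X)=0$, and*

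$$|M_n-M|\le\frac Cn\Big|\sum_{i\le n}v(X_i)\Big|\ \text{ on }G_n,\qquad E\big[|M_n-M|1_{G_n^c}\big]\le Ce^{-cn}.\tag{A.6}$$

*In particular, $E[n|M_n-M|^21_{G_n}]\le C$ and $E\sqrt n|M_n-M|\le C$.*

*Proof.* Part (a) is Hoeffding's inequality, since the expected number of good triples is at least $0.3n-O(1)$.

On $G_n$, at least $3n/4$ points have norm less than $R_0$. If $|m|>3R_0$, then for both sample sizes $n-1$ and $n$,

$$\sum(|X_i-m|-|X_i|)\ge\tfrac{3n}4(|m|-2R_0)-\tfrac n4|m|>0.$$

This bounds both medians.

Let $y\ne y'$. By (A.2), each good triple has a point $X_i$ at distance $\eta_i\ge w_0/4$ from the line through $y$ and $y'$. For this point, $R_i\ge\eta_i$ and $|(X_i-y)\wedge(X_i-y')|=\eta_i|y-y'|$. By (A.1), $|\xi_i|\ge c|y-y'|$, which proves (A.5).

Combining (A.5) with (A.1), we get $cn|y-y'|\le|\sum\xi_i|$, whether the sum runs over $i<n$ or over $i\le n$. For $y=M_n$ and $y'=M_{n-1}$, the signs can be chosen so that $|\sum_{i<n}\xi_i|\le1$. This completes (b).

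The existence of $v$ is the optimality condition for $M$. Taking $y=M$ and $y'=M_n$ gives the first part of (A.6). The second follows from (a) and $|M_n|\le\sum|X_i|$. $\square$

The next lemma is deterministic. It controls the instability of the median near collinear samples.

**Lemma A.3.** *Let $n\ge3$, and let $m,m'$ be medians of $(x_1,\dots,x_{n-1},x_n)$ and $(x_1,\dots,x_{n-1},x_n')$. Put $\tau:=|m-m'|$, $\delta:=|x_n-x_n'|$, and $D:=\operatorname{diam}\{x_1,\dots,x_{n-1}\}$. Suppose that the least width $w$ of the triples from $x_1,\dots,x_n$ is positive. Then*

$$\tau\le2D\min\{1,\ 36\sqrt n\,\delta/w\}.\tag{A.7}$$

*Put $x_i':=x_i$ for $i<n$, and let $a_i:=x_i-m$, $b_i:=x'_i-m'$, and $R_i:=|a_i|+|b_i|$. Choose signs $v_i$ of $a_i$ and $v_i'$ of $b_i$ with $\sum v_i=\sum v_i'=0$, and let $\xi_i:=v_i-v_i'$. If $\tau>0$, then*

$$Q:=\sum_{i\le n}R_i|\xi_i|^2\le8\delta^2\sum_{i<n}|x_i-x_n|^{-1}.\tag{A.8}$$

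*Proof.* We may assume $\tau>0$, so that $R_i>0$ for $i<n$. By (A.1) and $\sum\xi_i=0$,

$$Q\le2\sum\langle\xi_i,a_i-b_i\rangle=2\langle\xi_n,x_n-x_n'\rangle\le2\delta|\xi_n|.$$

Hence $R_n|\xi_n|\le2\delta$. Since $\xi_n=-\sum_{i<n}\xi_i$, the Cauchy–Schwarz inequality gives $|\xi_n|^2\le Q\sum_{i<n}R_i^{-1}$, and so $|\xi_n|\le2\delta\sum_{i<n}R_i^{-1}$. Therefore

$$Q\le4\delta^2\min\Big\{\frac1{R_n},\sum_{i<n}\frac1{R_i}\Big\}\le4\delta^2\sum_{i<n}\frac1{\max\{R_i,R_n\}}.$$

As $R_i+R_n\ge|x_i-x_n|$, this proves (A.8). It also gives $Q\le4n\delta^2/\rho$, where $\rho>0$ is the second smallest of $R_1,\dots,R_n$.

We claim that $|a_i|\le D$ for $i<n$. Suppose, say, that $|a_1|>D$. Then $\langle a_i,a_1\rangle>0$ for all $i<n$, so $\langle\sum_{i<n}v_i,v_1\rangle>1$. This contradicts $|v_n|\le1$. Likewise $|b_i|\le D$. Consequently $\tau$, $\rho$, and all $R_i$ with $i<n$ are at most $2D$.

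Let $\eta_i$ be the distance from $x_i$ to the line through $m$ and $m'$. Then $\tau\eta_i=|a_i\wedge(x_i-m')|$, and (A.1) gives

$$\tau\eta_i\le|a_i|\sqrt{R_iQ}\le2\delta|a_i|\sqrt{nR_i/\rho}\quad(i<n),\qquad\tau\eta_n\le|a_n|(R_n|\xi_n|+\delta)\le3\delta|a_n|.$$

Let $D_*:=\operatorname{diam}\{x_1,\dots,x_n\}$, so that $|a_i|\le D_*$. Let $i_1,i_2$ be the indices of the two smallest $R_i$. Then $|x_{i_1}-x_{i_2}|\le2\rho$, and

$$\tau\eta_{i_1},\ \tau\eta_{i_2}\le3\sqrt n\,\delta\rho,\qquad\tau\eta_i\le3\sqrt n\,\delta D_*\sqrt{2D/\rho}\quad\text{for every }i.$$

Some point is at distance at least $D_*/2$ from $x_{i_1}$. So we can choose a third index $i_3$ for which the triple has diameter at least $D_*/2$. Applying (A.2) to this triple, we obtain

$$\tau\,\frac{wD_*}2\le12\sqrt n\,\delta D_*\sqrt{2D\rho}+6\sqrt n\,\delta D_*\rho\le36\sqrt n\,\delta D_*D.$$

This proves (A.7). $\square$

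In Lemmas A.4–A.7, the distributions $\mathcal L,\tilde{\mathcal L}$ belong to $\mathcal F_p(B)$, and

$$\varepsilon:=l(\mathcal L,\tilde{\mathcal L})\in(0,1],\qquad r:=\varepsilon^{1/(d+1)},\qquad\text{so that }\varepsilon^\alpha=r^{d-1}.$$

**Lemma A.4.** *For all $n\ge1$, $l(M_n,\tilde M_n)\le Cn\varepsilon+Ce^{-cn}\varepsilon^\alpha$.*

*Proof.* For $n\le2$ the medians are means, and the distance is at most $\varepsilon$. For $n\ge3$ we replace the observations one at a time. It suffices to prove

$$E\tau\le C\varepsilon+Ce^{-cn}\varepsilon^\alpha$$

in the setting of Lemma A.3. Here $X_1,\dots,X_{n-1}$ are independent, each with distribution $\mathcal L$ or $\tilde{\mathcal L}$. The pair $(X_n,X_n')$ is an optimal coupling independent of them, so $E\delta=\varepsilon$. Almost surely $w>0$.

On $G_n$, (A.5) and (A.8) give $\tau^2\le C\delta^2n^{-1}\sum_{i<n}|X_i-X_n|^{-1}$. Conditioning on $(X_n,X_n')$ and using (A.3), we get $E\tau1_{G_n}\le C\varepsilon$.

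On $G_n^c$ we use (A.7) in the form

$$\tau\le C\sqrt n\,\delta^\alpha w^{-\alpha}\sum_{i<n}|X_i|.$$

In any triangle, the heights from the two ends of the shortest side are at most twice the width. Indeed, the two other sides are at least half as long as the longest one. One of these two ends is not $X_n$; call it $X_a$. Call the other end $X_b$ and the third vertex $X_c$. Then $|X_a-X_b|\le|X_b-X_c|$. Writing $\Lambda_{bc}$ for the line through $X_b$ and $X_c$, we conclude that

$$w^{-\alpha}\le2\sum Z_{abc},\qquad Z_{abc}:=\operatorname{dist}(X_a,\Lambda_{bc})^{-\alpha}\,1\{|X_a|\le2|X_b|+|X_c|\},$$

where the sum is over distinct indices with $a<n$. For $i<n$,

$$E\big[|X_i|Z_{abc}\,\big|\,X_n,X_n'\big]\le C(1+|X_n|)^{1-\alpha}.$$

To see this, integrate first over $X_a$. If $i\ne a$, use the second bound in (A.4). If $i=a$, use the third, with $T=1+2|X_b|+|X_c|$.

By Lemma A.2(a), inserting $1_{G_n^c}$ multiplies this estimate by $Ce^{-cn}$. Summing over the indices and applying Hölder's inequality gives

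$$E\tau1_{G_n^c}\le Cn^{9/2}e^{-cn}E\big[\delta^\alpha(1+|X_n|)^{1-\alpha}\big]\le Ce^{-c'n}\varepsilon^\alpha.\qquad\square$$

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$.

**Lemma A.5.** *We have $|M-\tilde M|\le Cr^d$. Let $j\in\{0,1\}$, and let $\psi$ be a complex $C^1$ function on $\mathbb R^k\setminus\{0\}$ with $|\psi(y)|+|y||\nabla\psi(y)|\le(1+|y|^{-1})^j$. Then for every $x$,*

$$|E\psi(X-M-x)-E\psi(\tilde X-\tilde M-x)|\le Cr^{d-j}.\tag{A.9}$$

*Proof.* Put $\psi_r(y):=\psi(y)\chi(|y|/r)$. By (A.3), replacing $\psi$ with $\psi_r$ changes each expectation by at most $Cr^{d-j}$. Also

$$|\nabla\psi_r(y)|\le Cr^{-j}|y|^{-1}1\{|y|\ge r\}.$$

Thus $\psi_r$ is $Cr^{-j-1}$-Lipschitz, and by (A.3) the function $x\mapsto E\psi_r(X-x)$ is $Cr^{-j}$-Lipschitz. Since $\varepsilon=r^{d+1}$, for all $x,x'$ we obtain

$$|E\psi(X-x)-E\psi(\tilde X-x')|\le Cr^{-j}(r^d+|x-x'|).\tag{A.10}$$

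Let $U(x):=Eu(X-x)$, so that $U(M)=0$. Almost surely $X$ avoids any given segment, so Fubini's theorem gives

$$U(x)=-\int_0^1Eh\big(X-M-t(x-M)\big)\,dt\;(x-M).\tag{A.11}$$

For a unit vector $e$,

$$e^Th(X-y)e=\frac{\operatorname{dist}(X,y+\mathbb Re)^2}{|X-y|^3}.$$

By (A.4) and Markov's inequality, $Eh(X-y)\ge cI$ for $|y|\le2B+1$. Hence

$$\langle U(x),x-M\rangle\le-c|x-M|^2\qquad(|x|\le2B+1).\tag{A.12}$$

Now apply (A.10), with $j=0$, to the components of $u$. It gives

$$c|M-\tilde M|\le|U(\tilde M)|=|U(\tilde M)-\tilde U(\tilde M)|\le Cr^d.$$

Substituting this bound in (A.10) proves (A.9). $\square$

In the next two lemmas we replace $X$ and $\tilde X$ by $X-M$ and $\tilde X-\tilde M$, keeping the value of $r$. The new distributions belong to $\mathcal F_p(3B)$ and have median zero. From (A.12), and from (A.11) and (A.9) applied to the entries of $h$,

$$\langle U(x),x\rangle\le-c|x|^2,\qquad|U(x)-\tilde U(x)|\le Cr^{d-1}|x|\qquad(|x|\le1).\tag{A.13}$$

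**Lemma A.6.** *Let $|x|\le1$, and let $\lambda$ be a probability measure that is at most $20$ times the distribution of $u(X-x)$. There is an even integer $q=q(k,p)$ such that its characteristic function satisfies*

$$\int_{\mathbb R^k}|\hat\lambda(t)|^qdt\le C,\qquad|\hat\lambda(t)|\le\exp(-c\min\{1,|t|^2\}).\tag{A.14}$$

*Proof.* Let $\sigma$ be the surface measure on the unit sphere. It is classical that $|\hat\sigma(t)|\le C(1+|t|)^{-(k-1)/2}$ [16, Ch. VIII]. Since $k\ge2$, we have $\hat\sigma\in L_6$, and so $\sigma^{*3}$ has a square integrable density.

Put $\beta:=\min\{p,2\}-1>0$. For $T\ge1$, the event $\{|X-x|\le T,\ f(X)\le T\}$ has probability at least $1-CT^{-\beta}$. In polar coordinates, its contribution to the distribution of $u(X-x)$ is at most $T^{k+1}\sigma$. Thus $\lambda=\lambda_T+\lambda_T'$, where $0\le\lambda_T\le CT^{k+1}\sigma$ and $\lambda'_T$ has mass at most $CT^{-\beta}$.

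Since $\lambda_T^{*3}\le CT^{3(k+1)}\sigma^{*3}$, Plancherel's theorem gives $\int|\hat\lambda_T|^6\le CT^{6(k+1)}$. For $0<\theta\le1$, take $T=C\theta^{-1/\beta}$, so that $|\hat\lambda_T'|\le\theta/2$. Then

$$\operatorname{vol}\{|\hat\lambda|>\theta\}\le C\theta^{-6-6(k+1)/\beta}.$$

The first bound in (A.14) follows for any even $q>6+6(k+1)/\beta$.

The second bound follows by a standard argument (compare [17]). The function $|\hat\lambda|^q$ is the characteristic function of a symmetric vector $Y$ with $|Y|\le q$ and density at most $C$. For $t\neq0$ and $0<\theta<1$, the set

$$\{|y|\le q:\ \operatorname{dist}(\langle t,y\rangle,2\pi\mathbb Z)\le\theta\min\{1,|t|\}\}$$

is contained in $C(1+|t|)$ slabs of thickness $2\theta\min\{1,|t|\}/|t|$. Its volume is therefore at most $C\theta$. For a small fixed $\theta$, the vector $Y$ avoids this set with probability at least $1/2$. Hence

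$$1-|\hat\lambda(t)|^q=E(1-\cos\langle t,Y\rangle)\ge c\min\{1,|t|^2\}.\qquad\square$$

**Lemma A.7.** *For the centered distributions and all $n\ge1$,*

$$l(\sqrt nM_n,\sqrt n\tilde M_n)\le C(r^{d-1}+n^{1-d}).\tag{A.15}$$

*Proof.* By Lemma A.2(c), we may assume that $n\ge n_0(k,p,B)$. Put

$$\chi_n(y):=\chi(n|y|),\qquad\Pi(x):=\prod_{i\le n}\chi_n(X_i-x).$$

*Step 1: medians close to an observation.* We show that

$$E\Big[\sqrt n|M_n|\big(1-\Pi(M_n)1\{|M_n|<1\}\big)\Big]\le Cn^{1-d}.\tag{A.16}$$

The event $\{|M_n|\ge1\}$ contributes at most $Ce^{-cn}$, by Lemma A.2 and Hoeffding's inequality for $\sum u(X_i)$.

Next, $1-\Pi(M_n)\le\sum_i1\{|X_i-M_n|\le2/n\}$. By symmetry it is enough to consider $i=n$ and multiply by $n$. The event $G_n^c$ contributes at most $Ce^{-cn}$. On $G_n$ we have $|M_n-M_{n-1}|\le C/n$. Since $X_n$ is independent of $M_{n-1}$, the contribution of $G_n$ is at most

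$$E\big[(C+\sqrt n|M_{n-1}|)\,1\{|X_n-M_{n-1}|\le C/n\}\big]\le Cn^{-d}.$$

This proves (A.16).

*Step 2: a transform and its decay.* For $0<|x|<1$ and $t\in\mathbb R^k$, put $s:=u(x)/\sqrt n$ and $z:=s+it$. Extend the inner product bilinearly, and define

$$S(x):=\sum_iu(X_i-x),\qquad A(x):=\sum_ih(X_i-x),$$

$$K(x,z):=n^{-k}E\big[\Pi(x)\det A(x)\,e^{\langle z,S(x)\rangle}\big],\qquad\Phi(x,z):=E\big[\chi_n(X-x)e^{\langle z,u(X-x)\rangle}\big].$$

Expand the determinant over permutations $\nu$ of $\{1,\dots,k\}$, and expand each entry of $A$ as a sum over the observations. Group together the rows that use the same observation. This defines a partition $\mathcal Q$ of $\{1,\dots,k\}$, with $m=m(\mathcal Q)$ blocks. By independence,

$$K=\sum_{\nu,\mathcal Q}\operatorname{sgn}\nu\;\frac{n(n-1)\cdots(n-m+1)}{n^m}\;\Phi^{n-m}\prod_{b\in\mathcal Q}E\psi_{b,\nu}(X-x),\tag{A.17}$$

where

$$\psi_{b,\nu}(y):=n^{1-|b|}\chi_n(y)e^{\langle z,u(y)\rangle}\prod_{a\in b}h_{a,\nu(a)}(y).$$

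On the support of $\chi_n$ we have $n|y|\ge1$. Therefore

$$|\psi_{b,\nu}(y)|\le C/|y|,\qquad|y||\nabla\psi_{b,\nu}(y)|\le C(1+|t|)/|y|.\tag{A.18}$$

By (A.3), the expectations in (A.17) are bounded uniformly in $x,t,n$.

For large $n_0$ we have $\Phi(x,s)\ge1/(2e)$. Hence $\Phi(x,z)=\Phi(x,s)\hat\lambda(t)$, where $\lambda$ is as in Lemma A.6 (note that $2e^2<20$). By (A.13),

$$\Phi(x,s)\le1+\langle s,U(x)\rangle+|s|^2\le\exp(-c|x|/\sqrt n+1/n).$$

Consequently, for $n-k-1\le N\le n$,

$$|\Phi(x,z)|^N\le Ce^{-c\sqrt n|x|}\,|\hat\lambda(t)|^N.\tag{A.19}$$

Taking $n_0>k+q$, we see from (A.14) that $\int|K|\,dt$ is bounded in $x$, and that

$$\int_{|t|>1}|K(x,s+it)|\,dt\le Ce^{-c\sqrt n|x|}e^{-cn}.\tag{A.20}$$

*Step 3: the density.* We claim that for every continuous $\phi$ with compact support in the open unit ball,

$$E[\phi(M_n)\Pi(M_n)]=\int\phi(x)g_n(x)\,dx,\qquad g_n(x):=\Big(\frac n{2\pi}\Big)^k\int K(x,s+it)\,dt.\tag{A.21}$$

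Almost surely the sample is not collinear. Then $-S$ is the gradient of a strictly convex function on $\Omega:=\mathbb R^k\setminus\{X_1,\dots,X_n\}$, with positive definite derivative $A$. So $S$ is a diffeomorphism of $\Omega$ onto an open set. This set contains $0$ exactly when $M_n\in\Omega$.

The function $\phi\Pi$ has compact support in $\Omega$. Hence $F:=(\phi\Pi)\circ S^{-1}$, extended by zero, is continuous on $\mathbb R^k$. Also $F(0)=\phi(M_n)\Pi(M_n)$; both sides vanish if $M_n$ is an observation.

Let $\varphi_\delta$ be the density of $N(0,\delta^2I)$. The substitution $v=S(x)$ shows that

$$\int\phi(x)\Pi(x)\det A(x)\,e^{\langle s,S(x)\rangle}\varphi_\delta(S(x))\,dx\to F(0)\qquad(\delta\to0).$$

The dependence of $s$ on $x$ is harmless, since $|\langle s,v\rangle|\le|v|$. As $|S|\le n$, these integrals are bounded by $e^{\sqrt n}\sup|\phi|$.

Now take expectations and insert

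$$\varphi_\delta(v)=(2\pi)^{-k}\int e^{i\langle t,v\rangle-\delta^2|t|^2/2}dt.$$

Fubini's theorem and dominated convergence, justified by Step 2, give (A.21).

*Step 4: comparison.* Let $|t|\le1$. By (A.18) and (A.9), each expectation in (A.17) changes by at most $Cr^{d-1}$ when $X$ is replaced by $\tilde X$.

Removing $\chi_n$ from $\Phi$ costs at most $Cn^{-d}$. Write

$$e^{\langle z,u\rangle}=1+\langle z,u\rangle+\psi,\qquad\text{where }|\psi(y)|+|y||\nabla\psi(y)|\le C|z|^2.$$

Use (A.13) for the linear term, and (A.9) with $j=0$ for $\psi$. This gives

$$|\Phi-\tilde\Phi|\le C\big(n^{-d}+r^{d-1}|z||x|+r^d|z|^2\big).$$

We also have $|\Phi^N-\tilde\Phi^N|\le N|\Phi-\tilde\Phi|\max\{|\Phi|,|\tilde\Phi|\}^{N-1}$. Together with (A.14), (A.17), and (A.19), this yields

$$|K-\tilde K|\le Ce^{-c\sqrt n|x|-cn|t|^2}\Big\{r^{d-1}\big(1+n|z||x|+n|z|^2\big)+n^{1-d}\Big\}.$$

Here $n|z|^2=1+n|t|^2$. Integrating over $|t|\le1$ and adding (A.20) for both distributions, we obtain

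$$|g_n(x)-\tilde g_n(x)|\le Cn^{k/2}e^{-c\sqrt n|x|}(r^{d-1}+n^{1-d}).\tag{A.22}$$

Finally, let $\phi$ be 1-Lipschitz with $\phi(0)=0$. By (A.16) and (A.21),

$$|E\phi(\sqrt nM_n)-E\phi(\sqrt n\tilde M_n)|\le Cn^{1-d}+\int_{|x|<1}\sqrt n|x|\,|g_n-\tilde g_n|\,dx.$$

So (A.15) follows from (A.22). $\square$

*Proof of Theorem 3(i).* By Lemma A.2(c), $\Delta\le C$ on $\mathcal F_p(B)$. We may therefore assume that $0<\varepsilon\le1$.

For $n\ge1/r$, Lemma A.7 bounds the $n$th term of (4) by $Cr^{d-1}$. For $n<1/r$, Lemmas A.4 and A.5 bound it by

$$\sqrt n\,\big(l(M_n,\tilde M_n)+|M-\tilde M|\big)\le C\big(n^{3/2}r^{d+1}+\sqrt ne^{-cn}r^{d-1}+\sqrt n\,r^d\big)\le Cr^{d-1}.$$

Since $r^{d-1}=\varepsilon^\alpha$, this is (8). $\square$

*Proof of Theorem 8.* Let $X^{(j)}$ have distribution $\mathcal L_j$. The functions $E|X^{(j)}-x|$ converge uniformly to $E|X-x|$, which is coercive and has a unique minimizer. Hence the medians converge, and we may translate all the distributions so that their medians are zero.

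A triple from $\mathcal L$ is almost surely not collinear, and good triples form an open set. So Condition G holds, with common constants, for $\mathcal L$ and for all $\mathcal L_j$ with $j$ large. By Assumption 7, the matrices $H$, $V$, and $\Sigma$ are positive definite.

Put

$$\omega_n(x,y):=n\big(|x-y/\sqrt n|-|x|\big)+\sqrt n\langle u(x),y\rangle,\qquad W_n:=n^{-1/2}\sum_{i\le n}u(X_i).$$

Then

$$\sum_{i\le n}\big(|X_i-y/\sqrt n|-|X_i|\big)=-\langle W_n,y\rangle+\frac1n\sum_{i\le n}\omega_n(X_i,y).\tag{A.23}$$

The left side is minimized at $y=\sqrt nM_n$. For $x\ne0$, convexity and the inequality $2|x||x-v|\le|x|^2+|x-v|^2$ give

$$0\le\omega_n(x,y)\le\frac{|y|^2}{2|x|}.$$

Moreover, $\omega_n(x,y)\to\frac12y^Th(x)y$, uniformly for $y$ bounded and $x$ bounded away from zero.

*Step 1: a limit theorem along the sequence.* Suppose that $J_j\to J$ and $n_j\to\infty$, and consider samples of size $n_j$ from $\mathcal L_j$.

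The variables $|X^{(j)}|^{-1}$ converge in distribution, and their means converge, so they are uniformly integrable. By the weak law of large numbers for triangular arrays, the last term in (A.23) tends in probability to $\frac12y^THy$ for each $y$. The summands of $W_{n_j}$ are bounded and centered, and $V_j\to V$. So $W_{n_j}$ converges weakly to $N(0,V)$.

We use the convexity corollary of Hjort and Pollard [8]. It states that if random convex functions equal $\frac12y^THy-\langle W_n,y\rangle+o_P(1)$ for each $y$, with $H$ positive definite and $W_n$ bounded in probability, then their minimizers equal $H^{-1}W_n+o_P(1)$.

Hence $\sqrt{n_j}M^{(j)}_{n_j}$ converges weakly to $N(0,\Sigma)$. It is uniformly integrable by Lemma A.2(c), so the convergence holds in $l$. The same argument applies to any single distribution that satisfies Condition G and has a finite inverse moment.

*Step 2: sufficiency.* Let $J_j\to J$, and suppose that $\Delta(\mathcal L,\mathcal L_j)$ does not tend to zero. Then, along a subsequence, there are indices $n_j$ at which the terms in (4) stay away from zero. We may assume that $n_j$ is constant or tends to infinity.

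The second case contradicts Step 1, applied to $\mathcal L_j$ and to $\mathcal L$. In the first case, $M_n$ is the mean if $n\le2$, and is continuous at every noncollinear sample if $n\ge3$. So $M_n^{(j)}$ converges weakly to $M_n$. It is uniformly integrable because $|M^{(j)}_n|\le\sum_i|X^{(j)}_i|$. Thus it converges in $l$, again a contradiction.

*Step 3: infinite inverse moments.* Let $\tilde{\mathcal L}$ satisfy Condition G and have median zero and $\tilde J=\infty$. We show that $\Delta(\mathcal L,\tilde{\mathcal L})\ge c_0$, where $c_0>0$ depends only on $\mathcal L$.

Define $u(0):=v_0$, where $|v_0|\le1$ is chosen so that $Eu(\tilde X)=0$. Then $\omega_n\ge0$ everywhere, and (A.23) remains valid. The vectors $Y_n:=\sqrt n\tilde M_n$ are tight by Lemma A.2(c). Let $Y$ be a weak limit along a subsequence. By minimality,

$$\frac1n\sum_{i\le n}\omega_n(\tilde X_i,Y_n)\le\langle\tilde W_n,Y_n\rangle,\tag{A.24}$$

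and the right side is bounded in probability.

If $\tilde{\mathcal L}$ has an atom at $0$, keep in (A.24) only the terms with $\tilde X_i=0$. Each equals $\sqrt n(|Y_n|+\langle v_0,Y_n\rangle)$. It follows that $|Y|+\langle v_0,Y\rangle=0$, so $Y\in\mathbb Rv_0$ almost surely.

Otherwise, keep the terms with $|\tilde X_i|\ge\delta$, and put $H_\delta:=E[h(\tilde X)1\{|\tilde X|\ge\delta\}]$. Then

$$\tfrac12Y_n^TH_\delta Y_n\le\langle\tilde W_n,Y_n\rangle+o_P(1).$$

So the variables $Y^TH_\delta Y$ are tight, uniformly in $\delta$. They increase as $\delta\downarrow0$, and hence their supremum is almost surely finite. The set $\{y:\sup_\delta y^TH_\delta y<\infty\}$ is a linear subspace. It is proper because $\operatorname{tr}H_\delta\to\infty$.

In both cases, $\langle e,Y\rangle=0$ almost surely for some unit vector $e$. Testing with $\min\{1,|\langle e,y\rangle|\}$ gives

$$\Delta(\mathcal L,\tilde{\mathcal L})\ge c_0:=\min_{|e|=1}E\min\{1,|\langle e,Z\rangle|\}>0,\qquad Z\sim N(0,\Sigma).$$

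*Step 4: necessity.* Let $\Delta(\mathcal L,\mathcal L_j)\to0$. By Step 3, $J_j<\infty$ for large $j$. By Step 1, applied to each distribution separately,

$$l\big(N(0,\Sigma),N(0,\Sigma_j)\big)\le\Delta(\mathcal L,\mathcal L_j).$$

Hence $\Sigma_j\to\Sigma$. Also $V_j\to V$, by weak convergence. The relation $H_j\Sigma_jH_j=V_j$ determines the positive definite matrix $H_j$:

$$H_j=\Sigma_j^{-1/2}\big(\Sigma_j^{1/2}V_j\Sigma_j^{1/2}\big)^{1/2}\Sigma_j^{-1/2}.$$

Thus $H_j\to H$. Taking traces gives $J_j\to J$. $\square$
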